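# Approximating the k-Center Radius with Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Shmoys approximate the optimal radius of the metric $k$-center problem within a factor of 2 by a greedy algorithm. We show that no constant factor can be attained for all $k$ by a polynomial-size monotone circuit, that is, by a fixed sequence of operations such as min, max and $+$. For $n$ points and $k\le n/2$, the best ratio attainable with $n^c$ operations, where $c$ is any sufficiently large constant, is $\Theta(\min\{\sqrt k,\ \log n/\log\log n\})$. The lower bound uses no unproved hypothesis and allows arbitrary nondecreasing operations on two real arguments.

More precisely, an integer ratio $\rho$ takes $n^{\Theta(k/\rho^2)}$ operations whenever $25\rho^2\le k\le n^{1/(160\rho)}$. We also show that separating the graphs with a dominating set of size $k$ from the graphs whose squares have none takes monotone circuits of size $n^{\Omega(k)}$ for $50\le k\le n^{1/320}$. The greedy algorithm makes this separation in linear time.

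## 1. Introduction

Let $w$ be a metric on a set $V$ of $n$ points, and let $1\le k<n$. The optimal radius of the $k$-center problem is

$$\mathrm{OPT}_k(w)=\min_{|S|=k}\ \max_{v\in V}\ \min_{s\in S}\ w(v,s).\tag{1}$$

Hochbaum and Shmoys [HS] approximate it within a factor of 2, and achieving any smaller constant factor is NP-hard [HN]. Their method works with the bottleneck graphs $G(W)$, in which two points are adjacent if their distance is at most $W$. Write $\gamma(G)$ for the domination number of a graph $G$, and $G^r$ for its $r$th power. The heart of [HS] is a linear-time greedy procedure that finds a set $S$ with

$$\gamma(G^2)\le |S|\le\gamma(G).\tag{2}$$

Formula (1) is a fixed sequence of min and max operations, but it has $n^{\Theta(k)}$ terms for small $k$. The greedy procedure is fast, but it branches on its input. We ask whether the result of [HS] can be strengthened to have both virtues, as the Floyd–Warshall recurrence does for shortest paths.

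A *monotone circuit* is a straight-line program that starts from input variables and real constants. Each step, or *gate*, applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to two earlier values. Dynamic programs whose recurrences use only min, max and $+$ are examples. For a positive integer $\rho$, a circuit $C$ whose variables are the distances has *ratio $\rho$* if

$$\mathrm{OPT}_k(w)\le C(w)\le\rho\,\mathrm{OPT}_k(w)$$

for every metric $w$ on $V$. It need not produce any centers. Let $\mathrm{size}(n,k,\rho)$ be the least number of gates in such a circuit.

The duality argument in [HS] gives some reason for optimism. Let $W^*$ be the least $W$ for which $G(W)$ has a fractional dominating set of weight at most $k$. That argument shows that $W^*\le\mathrm{OPT}_k\le2W^*$. So ratio 2 is attained by a function that is both nondecreasing in $w$ and computable in polynomial time. Nevertheless, we prove in Theorem 2 that

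$$\mathrm{size}(n,k,\rho)>n^{k/(8000\rho^2)}\qquad\text{if }25\rho\le k\le n^{1/(160\rho)}.$$

Theorem 3 gives the same bound, in the same range, for separating $\gamma(G)\le k$ from $\gamma(G^\rho)>k$. The exponent has the right order when $k\ge\rho^2$. Indeed, Theorem 1 shows that $\mathrm{size}(n,k,\rho)\le n^{O(1+k/\rho^2)}$ always, and that polynomial size suffices for every $k$ once $\rho$ exceeds a constant times $\log n/\log\log n$. Theorem 4 combines these bounds to determine the best ratio at polynomial size, up to a constant factor, for all $k\le n/2$.

The closest earlier results are of two kinds. First, Tardos [T] applied the clique lower bounds of [R], [AB] to a polynomial-time function lying between the clique number and the chromatic number. Related lower bounds are known for approximating cliques [BM] and for perfect matching [CGRSS]. Transferring a clique bound to the $k$-center problem through the usual metrics with distances 1 and 2 says nothing about ratios $\rho\ge2$.

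Second, Jukna and Seiwert compared greedy algorithms with dynamic programming. They proved that minimum spanning trees require exponentially large $(\min,+)$ circuits [JS1], although $O(n^3)$ gates suffice once max is allowed [JS3]. They also proved that there exist problems which the greedy algorithm solves exactly and which small $(\min,+)$ circuits cannot approximate at all [JS2]. We know of no earlier superpolynomial monotone lower bound for the $k$-center problem at any ratio $\rho\ge2$.

Our hard instances are built on an expander. Each set $Z$ of vertices defines a metric in which the members of $Z$ become the peaks of high hills. Scattered peaks need one center each, whereas a whole neighborhood of peaks forms a single hill that can be covered cheaply. We show that a small monotone circuit cannot always give many scattered points a larger value than a few neighborhoods. The proof uses Razborov's method of approximations [R], with real gates treated as by Pudlák [P]. The upper bound starts from the random-order proof of the Caro–Wei bound on stable sets (see [AS]).

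Throughout, $n$ exceeds a suitable absolute constant and logarithms are binary. The closed neighborhood of a vertex $v$ is denoted by $N(v)$.

## 2. Monotone circuits and bottleneck graphs

We first reduce the upper bound to a question about graphs. For a graph $G$ on $V$, let $\overline G$ be the 0–1 vector that marks its nonadjacent pairs. An *$r$-test* is a circuit $F$ of min and max gates, without constants, that has two properties:

(a) If $F(\overline G)=1$, then $G$ has a stable set of size $k+1$.

(b) If $G$ has $k+1$ vertices at pairwise distance greater than $r$, then $F(\overline G)=1$.

For $r=2$, the sets in (b) are the strong stable sets of [HS].

**Lemma 1.** *If $F$ is an $r$-test, then $rF$ has ratio $2r$.*

*Proof.* Comparison with a threshold commutes with min and max. Hence $F(w)>W$ if and only if $F(\overline{G(W)})=1$.

For $W=2\,\mathrm{OPT}_k(w)$, the graph $G(W)$ is covered by $k$ cliques, so (a) gives $F(w)\le W$. Now let $0\le W<\mathrm{OPT}_k(w)/r$, and take a maximal set of vertices at pairwise distance greater than $r$ in $G(W)$. Every point is within $w$-distance $rW$ of this set, so it has more than $k$ members. By (b), $F(w)>W$. Therefore $\mathrm{OPT}_k(w)/r\le F(w)\le2\,\mathrm{OPT}_k(w)$. ∎

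## 3. Flat and steep balls

Fix an integer $r\ge36$, and put $R=\lfloor r/2\rfloor$ and $U=\lfloor r/36\rfloor$. Under the hypothesis of (b), the graph $G$ contains $k+1$ disjoint balls of radius $R$.

The *shells* $L_0,\dots,L_R$ of a ball are the sets of vertices at distance $0,\dots,R$ from its center. The vertices of $L_0\cup\dots\cup L_{R-1}$ are its *inner* vertices. Call the ball *flat* if

$$\sum_{v\text{ inner}}\frac1{|N(v)|}\ge1,$$

and *steep* otherwise. The sum is the expected number of inner vertices that precede all their neighbors in a random order.

A *triple* is a union $T$ of three consecutive shells. Its *type* is $(a,b)$, where $a$ is the size of its middle shell and $b$ is the size of its largest shell.

**Lemma 2.** *A steep ball contains $U$ disjoint triples whose types satisfy*

$$1\le a_1\le b_1\le a_2\le\dots\le a_U\le b_U\le n,\qquad\sum_{i=1}^U\frac{a_i}{b_i}<3.\tag{3}$$

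*In particular, if $(U/3)^U\ge n$, then every ball is flat.*

*Proof.* If $L_R$ is empty, the inner vertices form a connected component and the ball is flat. So in a steep ball all the sizes $s_i=|L_i|$ are positive.

For $0<i<R$, the shell $L_i$ contributes at least $s_i/(s_{i-1}+s_i+s_{i+1})$ to the sum above. Hence at most two such indices satisfy $s_i\ge\max\{s_{i-1},s_{i+1}\}$. They cut $[0,R]$ into at most three intervals. Within each interval, once the sequence $s_i$ stops decreasing it never decreases again. The sequence therefore consists of at most six monotone pieces, and one of them has at least $R/6\ge3U$ terms.

Group $3U$ consecutive shells of that piece into triples, numbered from the small end. This gives the chain of inequalities in (3). The middle shell of the $i$th triple contributes at least $a_i/(3b_i)$, which gives the bound on the sum.

Finally, the chain shows that $\prod_i a_i/b_i\ge1/n$. The inequality of arithmetic and geometric means gives $Un^{-1/U}<3$, that is, $(U/3)^U<n$. ∎

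## 4. The algorithm

Let $\mathcal P=(V_1,\dots,V_J)$ be a partition of $V$ into possibly empty blocks, and let $\pi$ be a linear order on $V$. A vertex $v\in V_j$ is a *leader* if it has no neighbor in an earlier block and precedes, under $\pi$, all its other neighbors in $V_j$. Let $\Lambda_j(\mathcal P,\pi)$ be the number of leaders in $V_j$.

The leaders form a stable set even if each block uses its own order. We may therefore search for a lucky order in each block separately, so that the costs of these searches add instead of multiplying. Each search is by random trials, in the spirit of color-coding [AYZ].

We use one of two choices of parameters.

* **Case A:** $(U/3)^U\ge n$. Put $J=1$ and $\theta=1$.
* **Case B:** $(U/3)^U<n$ and $U\ge1536$. Put $J=\lfloor U/2\rfloor$, $t=\lceil1536(k+1)/U\rceil$ and $\theta=n^{-6t/J}$.

In both cases $J\le n$. Put $z_j=n^{1-j/J}$ for $0\le j\le J$. A *random partition* assigns the vertices to blocks independently, with

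$$\Pr[v\in V_1\cup\dots\cup V_j]=1/z_j\qquad(1\le j\le J).$$

Random orders are uniform and independent of the partition.

A triple $T$ of type $(a,b)$ has *level $j$* if $z_j\le a$ and $2a\le b\le z_{j-1}$. Let $M$ be its middle shell. A triple of level $j$ is *active* for $\mathcal P$ if $T$ misses $V_1\cup\dots\cup V_{j-1}$, the set $M\cap V_j$ is nonempty, and

$$\frac{|M\cap V_j|}{|T\cap V_j|}\ge\left(\frac ab\right)^6.$$

**Lemma 3.** *A triple that has a level is active for a random partition with probability at least $1/384$.*

*Proof.* Let the level be $j$. A vertex lies in a block before $V_j$ with probability at most $1/b$. Since $b\ge2$, the triple misses those blocks with probability at least $(1-1/b)^{3b}\ge1/64$. Condition on this event. The vertices of $T$ then lie in $V_j$ independently, with a common probability $p\ge1/a-1/b\ge1/(2a)$.

Let $\xi=|M\cap V_j|$ and $\eta=|(T\setminus M)\cap V_j|$. These are independent binomial variables. We have $\Pr[\xi\ge1]\ge1-e^{-1/2}>1/3$, and

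$$\mathbb E\,\frac\eta{1+\xi}\le2bp\cdot\frac1{(a+1)p}\le\frac{2b}a.$$

By Markov's inequality, with conditional probability at least $1/6$ we have both $\xi\ge1$ and $\eta\le12(b/a)(1+\xi)\le24(b/a)\xi$. In that case $\xi/(\xi+\eta)\ge a/(25b)\ge(a/b)^6$, because $b/a\ge2$. ∎

**Lemma 4.** *Suppose that Case A or B holds, and that $G$ has $k+1$ vertices at pairwise distance greater than $r$. For every partition $\mathcal P$ and index $j$, there is a set of orders $\mathcal E_j(\mathcal P)$ of probability at least $\theta$ such that the numbers*

$$\mu_j(\mathcal P)=\mathbb E_\pi\bigl[\Lambda_j(\mathcal P,\pi)\mid\pi\in\mathcal E_j(\mathcal P)\bigr]$$

*satisfy $\mathbb E_{\mathcal P}\sum_j\mu_j(\mathcal P)\ge k+1$.*

*Proof.* Fix $k+1$ disjoint balls of radius $R$. If $\mathcal P$ and $\pi$ are both random, then by symmetry $v$ is a leader with probability $1/|N(v)|$. So the inner vertices of a flat ball include at least one leader on average. In Case A all the balls are flat, and we let $\mathcal E_j$ consist of all orders.

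In Case B, suppose that $m$ of the balls are steep. Select $\min\{m,t\}$ of them, and take in each the triples of Lemma 2. By (3), at most five triples of a ball have $b<2a$. At most $J-1$ have some $z_j$ strictly between $a$ and $b$. Each of the others has a level, and there are at least $U-4-J\ge U/4$ of them.

Given $\mathcal P$, let $\mathcal E_j$ be the following event: for every active triple $T$ of level $j$ in the selected balls, the first vertex of $T\cap V_j$ lies in the middle shell. That vertex is then a leader, since all its neighbors are in $T$.

A random order induces independent orders on disjoint sets. Moreover, by (3), the product of $a/b$ over the triples of level $j$ in one ball is at least $z_j/z_{j-1}=n^{-1/J}$. Hence $\Pr[\mathcal E_j]\ge n^{-6t/J}=\theta$.

Conditioning on $\mathcal E_j$ does not affect the order within any flat ball. Thus every flat ball still contributes at least 1 to $\mathbb E_{\mathcal P}\sum_j\mu_j$. By Lemma 3, every selected steep ball contributes at least $U/1536$. The total is at least

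$$k+1-m+\min\{m,t\}\,\frac U{1536}\ge k+1.\qquad∎$$

**Algorithm Leaders.** A list of partitions and a list of orders are fixed in advance.

INPUT: The vector $\overline G$.

OUTPUT: 0 or 1.

1. For every listed $\mathcal P$, every listed $\pi$ and every $j$, compute $\Lambda_j(\mathcal P,\pi)$.
2. Compute $\Lambda=\max_{\mathcal P}\sum_{j=1}^J\max_\pi\Lambda_j(\mathcal P,\pi)$, with both maxima taken over the lists.
3. Output 1 exactly when $\Lambda\ge k+1$.

**Theorem 1.** *For all $1\le k<n$ and all positive integers $\rho$,*

$$\mathrm{size}(n,k,\rho)\le n^{O(1+k/\rho^2)}.$$

*There is an absolute constant $c_1$ such that $\mathrm{size}(n,k,\rho)\le n^{O(1)}$ whenever $\rho\ge c_1\log n/\log\log n$. The circuits use only min, max and one multiplication by a constant.*

*Proof.* When $\rho$ is bounded by an absolute constant, formula (1) gives the first bound. We may therefore put $r=\lfloor\rho/2\rfloor$ and assume that Case A or B holds. By Lemma 1, it suffices to turn Algorithm Leaders into a small $r$-test. Property (a) holds for any lists, because $\Lambda$ is the size of a stable set.

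For (b), we use the following elementary fact. If a random variable takes values in $[0,n]$ and has mean at least $\mu$, then for $0<\varepsilon\le1$ it is at least $\mu-\varepsilon$ with probability at least $\varepsilon/n$. For a graph $G$ as in Lemma 4, this gives

$$\Pr_{\mathcal P}\Bigl[\sum_j\mu_j(\mathcal P)\ge k+\tfrac34\Bigr]\ge\frac1{4n},\qquad\Pr_\pi\Bigl[\Lambda_j(\mathcal P,\pi)\ge\mu_j(\mathcal P)-\tfrac1{4n}\Bigr]\ge\frac\theta{4n^2}.$$

The second inequality holds for every $\mathcal P$ and $j$.

Draw $n^4$ partitions and $\lceil n^5/\theta\rceil$ orders independently. Each event above is missed by the corresponding list with probability at most $e^{-n^3/4}$. As $G$, $\mathcal P$ and $j$ vary, there are at most $2^{n^2}$ such events. So some pair of lists meets them all. With those lists, every graph as in (b) has $\Lambda\ge k+3/4-J/(4n)>k$. This proves (b).

It remains to count gates. The indicator that a given vertex is a leader is a minimum of input bits. Represent all counts in unary. Counting and addition are then done by sorting networks, maxima are taken coordinatewise, and Step 3 reads one wire. Any constants 0 and 1 can be eliminated, since the output is not constant. The circuit has $n^{O(1)}/\theta$ gates.

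In Case B this is $n^{O(1+k/\rho^2)}$, and in Case A it is $n^{O(1)}$. Case A holds when $\rho\ge c_1\log n/\log\log n$, for a large enough $c_1$. ∎

## 5. Spread families in an expander

We now prepare the lower bound. Suppose that

$$25\rho\le k\le n^{1/(160\rho)}.\tag{4}$$

Let $q$ be the largest power of 2 with $q^{80\rho}\le n$, and put

$$\ell=\lfloor k/(25\rho)\rfloor,\qquad\kappa=n/q^2.$$

Then $q>n^{1/(160\rho)}\ge k$, so $q\ge32$. Also $\ell\ge1$, $6\ell<q$ and $\ell\ge k/(50\rho)$. Consequently

$$q^\ell>n^{k/(8000\rho^2)}.\tag{5}$$

We use one outside result. Friedman [F] proved that for fixed even $d\ge4$, fixed $\varepsilon>0$ and all large $n$, there is a $d$-regular multigraph on $n$ vertices whose adjacency eigenvalues, apart from one equal to $d$, have absolute value at most $2\sqrt{d-1}+\varepsilon$. Take such a graph on $V$ with $d=16$ and eigenvalue bound 8.

Let $H$ be the multigraph whose edges are the walks of length $3\log q$ in this graph. It has degree $q^{12}$. Its random-walk matrix $A$ is symmetric and satisfies

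$$nA(x,y)=1+\Delta(x,y),\qquad\|\Delta\|\le n/q^3=\kappa/q,\tag{6}$$

where $\|\cdot\|$ is the operator norm. Write $\delta$ for distance in $H$, and put $B(x)=\{y:\delta(x,y)\le1\}$.

A nonempty family of sets is *spread* if every set $S$ is contained in at most a $\kappa^{-|S|}$ fraction of its members. The next lemma is standard in work on sunflowers; see [ALWZ].

**Lemma 5.** *Let $t\ge1$, and let $\mathcal F$ be a family of more than $\kappa^t$ sets of size $t$. There is a set $S$ with $|S|<t$ for which $\{T\setminus S:S\subseteq T\in\mathcal F\}$ is spread.*

*Proof.* Choose $S$ maximal among the sets contained in at least $\kappa^{-|S|}|\mathcal F|$ members of $\mathcal F$. The empty set has this property. No set of size $t$ has it, because $\kappa^{-t}|\mathcal F|>1$. A violation of spreadness would allow us to enlarge $S$. ∎

We next show that a few random neighborhoods almost surely cover a member of a spread family. The proof fixes the coordinates that carry too much information and then applies a two-source estimate, a device taken from [GLMWZ].

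**Lemma 6.** *Let $\mathcal Q$ be a spread family of $j$-element subsets of $V$, where $1\le j\le2\ell$. Let $x_1,\dots,x_{4\ell}$ be independent uniform vertices. The probability that $\bigcup_iB(x_i)$ contains no member of $\mathcal Q$ is at most $q^{-4\ell}$.*

*Proof.* Let $\mathcal B\subseteq V^{4\ell}$ be the set of failing tuples, and assume that it is nonempty. Choose a maximal set $I$ of coordinates for which at least $\kappa^{-|I|}|\mathcal B|$ members of $\mathcal B$ have one common restriction to $I$. Let $\mathcal B'$ be the set of these members. Since $|\mathcal B'|\le n^{4\ell-|I|}$, we have

$$|\mathcal B|/n^{4\ell}\le(\kappa/n)^{|I|}=q^{-2|I|}.$$

It therefore suffices to rule out $|I|<2\ell$.

If $|I|<2\ell$, renumber the coordinates so that $1,\dots,j$ lie outside $I$. Choose $x$ uniformly from $\mathcal B'$. Independently, choose a uniform member of $\mathcal Q$ and list it as $y=(y_1,\dots,y_j)$, using a fixed order on $V$.

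For nonempty $K\subseteq\{1,\dots,j\}$, let $\alpha_K$ and $\beta_K$ be the probability vectors of the restrictions of $x$ and $y$ to $K$. All their entries are at most $\kappa^{-|K|}$, by the maximality of $I$ and by spreadness respectively. Their Euclidean norms are thus at most $\kappa^{-|K|/2}$. Expanding the product by (6) gives

$$\mathbb E\prod_{i=1}^jnA(x_i,y_i)=1+\sum_{K\ne\emptyset}\alpha_K^{\mathsf T}\Delta^{\otimes|K|}\beta_K\ \ge\ 1-\sum_{K\ne\emptyset}q^{-|K|}=2-\left(1+\frac1q\right)^j.$$

The right side is positive, since $j\le q/2$. So for some $x\in\mathcal B'$ and some member $y$ of $\mathcal Q$, we have $y_i\in B(x_i)$ for all $i\le j$. This contradicts the definition of $\mathcal B$. ∎

Define two random subsets of $V$ by

$$X=B(x_1)\cup\dots\cup B(x_{6\ell}),\qquad Y=\{y_1,\dots,y_q\},$$

where all the generating vertices $x_i$ and $y_i$ are independent and uniform.

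A *table* is a collection of subsets of $V$, including $\emptyset$, each with a real value. It defines a function on subsets $Z$ of $V$: the largest value of a set in the table that is contained in $Z$. If a set is entered twice, we keep the larger value. A function has *width at most $a$* if it is defined by a table whose sets have size at most $a$. Functions of width 0 are constant.

**Lemma 7.** *Let $f$ have width at most $2\ell$, and let $a\in\{0,\ell\}$. There is a function $f'$ of width at most $a$ such that*

$$\Pr[f'(Y)<f(Y)]\le2q^{-a-1},\qquad\Pr[f'(X)>f(X)]\le q^{-2\ell}.$$

*Proof.* We modify a table for $f$ in stages $t=2\ell,2\ell-1,\dots,a+1$. The procedure does not depend on $X$ or $Y$. At the start of stage $t$, all sets in the table have size at most $t$.

While the table has more than $\kappa^t$ sets of size $t$, apply Lemma 5 to those sets. This gives a set $S$ and a spread family $\mathcal Q$. Among the $t$-element sets of the table that contain $S$, remove one of least value $c$. Enter $S$ with value $c$, and make a *record* $(S,c,\mathcal Q)$. When at most $\kappa^t$ sets of size $t$ remain, delete them all. This ends the stage.

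The replacements never decrease the function. The final deletion can decrease it at $Y$ only if $Y$ contains a deleted set, which has probability at most $\kappa^t(q/n)^t=q^{-t}$. Summing over $t>a$ proves the first inequality.

For the second, fix a stage, and let $g$ be the function at its start. No set of size $t$ is entered or changes its value during the stage. Hence every record of the stage satisfies

$$g(S\cup Q)\ge c\qquad\text{for all }Q\in\mathcal Q.\tag{7}$$

Suppose that the stage increases the value at $X$. Then some record has $S\subseteq X$ and $c>g(X)$. Since $|S|\le2\ell$, there is a set $I$ of exactly $2\ell$ indices with $S\subseteq\bigcup_{i\in I}B(x_i)$.

There may be too many records for a union bound, so we take a union bound over the index sets instead. Fix $I$ and condition on $(x_i)_{i\in I}$. Among the records whose set lies in $\bigcup_{i\in I}B(x_i)$, if there are any, choose one of largest value, say $(S^*,c^*,\mathcal Q^*)$. The other $4\ell$ generating vertices are independent of this choice. By Lemma 6, their neighborhoods cover a member of $\mathcal Q^*$ except with probability $q^{-4\ell}$. When they do, (7) gives $g(X)\ge c^*$, so none of the records under consideration has $c>g(X)$.

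There are at most $2^{6\ell}$ choices of $I$ and at most $2\ell$ stages. The probability that some stage increases the value at $X$ is therefore at most

$$2\ell\,2^{6\ell}q^{-4\ell}\le2^{7\ell}q^{-4\ell}\le q^{-2\ell}.\qquad∎$$

## 6. Complexity results

We keep the notation of §5 and now put $R=2\rho+1$. An outcome of $X$ or $Y$ is *scattered* if its generating vertices are at pairwise distance greater than $2R$ in $H$. A ball of radius $2R$ in $H$ has at most $2q^{24R}$ vertices. So each of $X$ and $Y$ fails to be scattered with probability at most

$$q^{24R+2}/n\le q^{74\rho}/n\le1/4.$$

**Lemma 8.** *Let $C$ be a monotone circuit with at most $q^\ell$ gates, whose inputs are functions of $Z\subseteq V$ of width at most 1. There are scattered outcomes $X$ and $Y$ with $C(Y)\le C(X)$.*

*Proof.* We assign to every input and gate an approximator of width at most $\ell$. Inputs and constants are their own approximators.

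Suppose that a gate applies $\varphi$ to two values with approximators $f_1$ and $f_2$. Since $\varphi$ is nondecreasing, $\varphi(f_1,f_2)$ has width at most $2\ell$. A table for it consists of the unions $T_1\cup T_2$ with values $\varphi(c_1,c_2)$, where $T_i$ has value $c_i$ in the table for $f_i$. Lemma 7, with $a=\ell$, gives the approximator for this gate. At the end, apply Lemma 7 once more to the approximator of the output, now with $a=0$. The result is a constant $c$.

The probability that $Y$ is not scattered, or that some application of Lemma 7 lowers the value at $Y$, is at most

$$\tfrac14+q^\ell\cdot2q^{-\ell-1}+2q^{-1}<1.$$

For any other outcome, induction along the circuit gives $C(Y)\le c$. Likewise, the probability that $X$ is not scattered, or that some application raises the value at $X$, is at most

$$\tfrac14+(q^\ell+1)q^{-2\ell}<1.$$

For any other outcome, $c\le C(X)$. ∎

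We now turn sets into metrics. The *hill* at $y$ is the function $h_y(v)=\max\{0,R-\delta(y,v)\}$. For $Z\subseteq V$, put $w_Z(v,v)=0$ and

$$w_Z(u,v)=\max\Bigl(\{1\}\cup\bigl\{\tfrac12|h_y(u)-h_y(v)|:y\in Z\bigr\}\Bigr)\qquad(u\ne v).$$

This is a maximum of pseudometrics, one of which is the discrete metric, so it is a metric. Its distances are at most $R/2\le2\rho$. For fixed $u$ and $v$, it has width at most 1 as a function of $Z$.

**Lemma 9.** *If $X$ is scattered, then $\mathrm{OPT}_k(w_X)\le1$. If $Y$ is scattered, then $\mathrm{OPT}_{k'}(w_Y)>\rho$ for every $1\le k'<q$.*

*Proof.* The balls of radius $R$ in $H$ about $x_1,\dots,x_{6\ell}$ are disjoint. Partition $V$ into the shells of these balls and one class containing all remaining vertices. The number of classes is at most

$$6\ell(R+1)+1\le25\ell\rho\le k.$$

Let $u$ and $v$ be in the same class, and let $y\in B(x_i)$. If the class is a shell about $x_i$, then $|\delta(y,u)-\delta(y,v)|\le2$, so $|h_y(u)-h_y(v)|\le2$. Otherwise $u$ and $v$ are at distance at least $R+1$ from $x_i$, so $h_y(u)=h_y(v)=0$. Thus every class has $w_X$-diameter at most 1, and one center in each nonempty class suffices.

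For the second statement, the $q$ balls of radius $R$ about $y_1,\dots,y_q$ are disjoint. A set $S$ of fewer than $q$ points misses one of them, say the ball about $y$. Then $h_y(y)=R$ and $h_y$ vanishes on $S$. Hence $w_Y(y,s)\ge R/2>\rho$ for every $s\in S$. ∎

**Theorem 2.** *Suppose that $25\rho\le k\le n^{1/(160\rho)}$. For every monotone circuit $C$ with at most $n^{k/(8000\rho^2)}$ gates, there are metrics $w$ and $w'$ on $V$, with all distances at most $2\rho$, such that*

$$C(w')\le C(w),\qquad\mathrm{OPT}_k(w)\le1,\qquad\mathrm{OPT}_{k'}(w')>\rho\quad\text{for all }1\le k'\le n^{1/(160\rho)}.$$

*In particular, $\mathrm{size}(n,k,\rho)>n^{k/(8000\rho^2)}$.*

*Proof.* By (5), Lemma 8 applies to $C$ with the inputs $w_Z(u,v)$. Take $w=w_X$ and $w'=w_Y$, and apply Lemma 9. A circuit of ratio $\rho$ would instead satisfy $C(w)\le\rho<C(w')$. ∎

For fixed $\rho$ and $k=\lfloor n^{1/(160\rho)}\rfloor$, this bound is exponential in a power of $n$. The theorem also shows that the bound persists if the reported radius only has to be achievable with $n^{1/(160\rho)}$ centers.

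**Theorem 3.** *Suppose that $25\rho\le k\le n^{1/(160\rho)}$. Let $C$ be a monotone circuit that reads the adjacency matrix of a graph $G$ on $V$, outputs 1 if $\gamma(G)\le k$, and outputs 0 if $\gamma(G^\rho)>k$. Then $C$ has more than $n^{k/(8000\rho^2)}$ gates.*

*Proof.* Let $G_Z$ be the bottleneck graph of $w_Z$ at threshold 1. Negate all inputs and constants of $C$, and replace every gate $\varphi(a,b)$ by the nondecreasing function $-\varphi(-a,-b)$. The new circuit computes $-C(G_Z)$. Each of its inputs is a nondecreasing function of one distance $w_Z(u,v)$, and so has width at most 1.

If $C$ had at most $q^\ell$ gates, Lemma 8 would give scattered $X$ and $Y$ with $C(G_X)\le C(G_Y)$. But Lemma 9 gives $\gamma(G_X)\le k$, and together with the triangle inequality it gives $\gamma(G_Y^\rho)>k$. This is a contradiction, and (5) completes the proof. ∎

For $\rho=2$, this is the separation that (2) provides in linear time. For $50\le k\le n^{1/320}$, a monotone circuit can therefore improve on trying all $k$-element sets only by a constant factor in the exponent.

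**Theorem 4.** *Fix a sufficiently large constant $c$. For all sufficiently large $n$ and all $1\le k\le n/2$, the least $\rho$ with $\mathrm{size}(n,k,\rho)\le n^c$ is*

$$\Theta\left(\min\left\{\sqrt k,\ \frac{\log n}{\log\log n}\right\}\right),$$

*where the implied constants depend only on $c$.*

*Proof.* The upper bound follows from the two parts of Theorem 1.

For the lower bound, fix $0<\varepsilon\le1/960$ with $16000\varepsilon^2c\le1$, and put

$$\rho=\bigl\lfloor\varepsilon\min\{\sqrt k,\ \log n/\log\log n\}\bigr\rfloor.$$

If $\rho=0$, there is nothing to prove. Otherwise we show that $\mathrm{size}(n,k,\rho)>n^c$.

Let $k_0=\min\{k,\lceil\log^2n\rceil\}$ and $n_0=n-k+k_0$, so that $n_0\ge n/2\ge\sqrt n$. Since $\rho\le\varepsilon\sqrt{k_0}$, we have $k_0\ge\rho^2/\varepsilon^2\ge25\rho$. Also

$$160\rho\log k_0\le480\varepsilon\log n\le\log n_0.$$

Thus (4) holds for $n_0$, $k_0$ and $\rho$.

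Given a metric on $n_0$ points with distances at most $2\rho$, add $k-k_0$ new points, each at distance $2\rho$ from every other point. The result is a metric on $n$ points. For any $W\le\rho$, it has a $k$-center solution of radius at most $W$ exactly when the original metric has a $k_0$-center solution of radius at most $W$, because every new point must be a center.

Take a circuit of ratio $\rho$ for $n$ and $k$, and fix the new distances as constants. The resulting circuit outputs at most $\rho$ when $\mathrm{OPT}_{k_0}\le1$, and more than $\rho$ when $\mathrm{OPT}_{k_0}>\rho$. By Theorem 2, its number of gates exceeds

$$n_0^{k_0/(8000\rho^2)}\ge n^{1/(16000\varepsilon^2)}\ge n^c.\qquad∎$$

## 7. Summary

The optimal $k$-center radius is defined by a monotone formula, and linear programming gives a monotone function within a factor of 2 of it. Even so, the guarantee of Hochbaum and Shmoys cannot be reproduced by any polynomial-size monotone computation. For $k\le n/2$, the best ratio of such a computation grows like $\sqrt k$ and levels off at order $\log n/\log\log n$. We have also determined the order of $\log\mathrm{size}(n,k,\rho)$ whenever $25\rho^2\le k\le n^{1/(160\rho)}$. For larger $k$, and ratios below the order $\log n/\log\log n$, it remains open whether the exponent $k/\rho^2$ can be improved.
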